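\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{An elementary proof of the non-existence of perturbed solutions
under a second-order sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wachsmuth found a quadratic problem in a Hilbert space whose minimizer
fulfills the second-order sufficient condition, although arbitrarily small
linear perturbations leave no local minimizer at all.
We reprove this result for the same problem, replacing Pontryagin's maximum
principle by a sum of finitely many elementary inequalities.
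\end{abstract}

\noindent\textbf{MSC (2020):} 49K40

\section{Introduction}

A second-order sufficient condition (SSC) yields quadratic growth, and in
finite dimensions compactness then provides nearby local solutions of
slightly perturbed problems, see, e.g., \cite{BonnansShapiro2000}.
Wachsmuth \cite[Section~3]{Wachsmuth2022} showed that this conclusion breaks
down in Hilbert spaces.
His objective contains a functional of Bolza--Young type,
cf.\ \cite{Young1969}.
The classical comparison with rapidly oscillating functions excludes global
minimizers of such functionals, but the task here is to exclude \emph{local}
ones.
In \cite{Wachsmuth2022}, this is achieved by invoking Pontryagin's maximum
principle, deriving a bang-bang law from it, and examining the second
derivative of the adjoint state at its extremal points.
We are not aware of another proof.
In this note, these three steps are replaced by a single computation:
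we reverse the sign of the control on each of $n$ equal subintervals, one at a
time, and add up the $n$ inequalities supplied by local optimality.
No necessary optimality conditions and no adjoint state are needed.
The sign reversals are a form of the classical needle variations,
see, e.g., \cite{DmitrukOsmolovskii2014}, which we sum over the whole interval
instead of shrinking them to a point.
The example, the result and the overall plan of the verification are due to
\cite{Wachsmuth2022}; our contribution is the argument leading to
\eqref{eq:sum} below.

\section{The second-order condition and linear perturbations}

Let us fix the terminology.
Consider the minimization of a twice continuously Fr\'echet differentiable
function $f \colon X \to \R$ over a closed, convex subset $C$ of a Banach
space $X$, and denote by $\mathcal T_C(\bar x)$ and $\mathcal N_C(\bar x)$ the
tangent and normal cones of convex analysis.
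As in \cite[Theorem~2.1]{Wachsmuth2022}, a point $\bar x \in C$ is said to
satisfy the SSC if there are $\beta, \eta > 0$ with
\begin{subequations}
\label{eq:SSC}
\begin{align}
  -f'(\bar x) &\in \mathcal N_C(\bar x),
  \\
  f''(\bar x) d^2 &\ge \beta \norm{d}_X^2
  \qquad
  \text{for all } d \in \mathcal T_C(\bar x)
  \text{ with } f'(\bar x) d \le \eta \norm{d}_X.
\end{align}
\end{subequations}
If $\dim X < \infty$, then \eqref{eq:SSC} guarantees that $f + \ell$ has a
local minimizer on $C$ within distance $O(\norm{\ell}_{X^\star})$ of $\bar x$
for every sufficiently small $\ell \in X^\star$,
see \cite[Theorem~2.1, Proposition~2.2]{Wachsmuth2022}.
This is the statement which the example refutes in infinite dimensions;
it is not used in the proof.
Local minimizers are always understood with respect to the norm of $X$.

\section{The counterexample and its verification}

We write $\norm{\cdot}$ and $\inner{\cdot}{\cdot}$ for the norm and the inner
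product of $L^2(0,1)$, and we set $(Su)(x) := \int_0^x u(\xi)\,\mathrm d\xi$.
The data of \cite[Section~3]{Wachsmuth2022} are the Hilbert space
$X := \R \times L^2(0,1)$ with $\norm{(t,u)}_X^2 = t^2 + \norm{u}^2$,
the closed, convex cone
\begin{equation*}
  C := \{ (t,u) \in X \mid \abs{u} \le t \text{ a.e.} \},
\end{equation*}
and the objectives
\begin{equation*}
  f_h(t,u) := t^2 + \norm{Su}^2 - \tfrac12 \norm{u}^2 - h t,
  \qquad h \ge 0.
\end{equation*}
We show that the origin satisfies the SSC for $f_0$, that $f_0$ has no other
local minimizer on $C$, and that $f_h$ has none at all if $h > 0$.

The SSC comes first.
On $C$ we have $\norm{u} \le t$, and therefore
\begin{equation}
  \label{eq:growth}
  f_0(t,u) \ge \tfrac12 t^2 \ge \tfrac14 \norm{(t,u)}_X^2
  \qquad \forall (t,u) \in C.
\end{equation}
In particular, the origin minimizes $f_0$ on $C$.
As $f_0$ is a continuous quadratic form, it is smooth with $f_0'(0,0) = 0$ and
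$f_0''(0,0) d^2 = 2 f_0(d)$.
Because of $\mathcal T_C(0,0) = C$, estimate \eqref{eq:growth} yields
\eqref{eq:SSC} with $\beta = 1/2$ and any $\eta > 0$.

Now suppose that $(t,u) \in C$ is a local minimizer of $f_h$ on $C$ for some
$h \ge 0$.
We deduce, in this order, that $u = 0$, $t = 0$ and $h = 0$.

Split $(0,1)$ into $n$ intervals of length $1/n$, and let $v_k$ equal $u$ on
the $k$th interval and zero elsewhere.
Then $u = v_1 + \dots + v_n$, and $\abs{u} \le t$ gives
\begin{equation*}
  \norm{v_k} \le \frac{t}{\sqrt n},
  \qquad
  \norm{S v_k} \le \int_0^1 \abs{v_k}\,\mathrm dx \le \frac{t}{n}.
\end{equation*}
Passing from $u$ to $u - 2 v_k$ reverses the sign on the $k$th interval.
This does not change $\abs{u}$, so it preserves both feasibility and
$\norm{u}$, and it moves the point by at most $2t/\sqrt n$.
For all large $n$, local optimality thus gives
\begin{equation*}
  0 \le f_h(t, u - 2 v_k) - f_h(t,u)
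  = 4 \norm{S v_k}^2 - 4 \inner{Su}{S v_k},
  \qquad k = 1, \dots, n.
\end{equation*}
Adding these inequalities, we arrive at
\begin{equation}
  \label{eq:sum}
  \norm{Su}^2
  = \sum_{k=1}^n \inner{Su}{S v_k}
  \le \sum_{k=1}^n \norm{S v_k}^2
  \le \frac{t^2}{n}.
\end{equation}
Letting $n \to \infty$ shows $Su = 0$, whence $u = (Su)' = 0$.

Next, we compare $(t,0)$ with the feasible point $(t, s t \mathbf 1)$, where
$s \in (0,1)$ is small and $\mathbf 1$ is the constant function with value one.
Since $\norm{S \mathbf 1}^2 = 1/3$, we find
\begin{equation*}
  0 \le f_h(t, s t \mathbf 1) - f_h(t,0) = -\tfrac16 s^2 t^2,
\end{equation*}
so that $t = 0$.
Finally, $0 \le f_h(s,0) - f_h(0,0) = s (s - h)$ for all small $s > 0$ forces
$h = 0$.

Altogether, we have proved the result of \cite[Section~3]{Wachsmuth2022}.

\begin{theorem}
\label{thm:main}
The origin satisfies the SSC \eqref{eq:SSC} for $f_0$ on $C$.
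It is a global minimizer, and $f_0$ has no further local minimizer on $C$.
For every $h > 0$, no point of $C$ is a local minimizer of $f_h$ on $C$.
\end{theorem}

\begin{remark}
The proof does not depend on the differential equation behind $S$.
Theorem~\ref{thm:main} remains true for every injective linear operator $S$ on
$L^2(0,1)$ with $\norm{Sv} \le c \norm{v}_{L^1(0,1)}$ for some $c > 0$ and
all $v$.
Indeed, the bound in \eqref{eq:sum} becomes $c^2 t^2 / n$, and $\mathbf 1$ can
be replaced by the indicator function $w$ of a subinterval of length
$a < 1/(2c^2)$, for which
$\norm{Sw}^2 - \frac12 \norm{w}^2 \le c^2 a^2 - a/2 < 0$.
\end{remark}

\end{document}
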